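# Continuous responses in quasiconcave bilevel programming: extreme points and NEXP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the second level of a bilevel problem has several solutions, the first level can be made well posed by selecting one of them as a continuous function of the first level variables. Calvete and Galé proposed this for quasiconcave objectives over a bounded polyhedron.

This paper determines how hard it is to decide whether such a continuous response exists. For concave quadratic second level objectives, the problem is PSPACE-complete when there is one first level variable or the Hessian has rank at most one. It is NEXP-complete as soon as two first level variables and rank two are allowed, and also for products of three positive affine functions. This holds for global, local and isolated local second level solutions alike. For these objectives, if continuous responses exist, every quasiconcave first level objective attains its minimum over their graphs at an extreme point of the polyhedron, with no regularity hypothesis. Computing that point is EXP-hard, and hence impossible in polynomial time, even with two first level variables and exactly one continuous response.

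**Keywords:** Bilevel programming, quasiconcave function, continuous selection, local optimality, extreme point, computational complexity

**AMS Classification:** 90C26, 90C31, 90C60

## 1 Introduction

A bilevel program describes two decision makers who act in sequence, the second one optimizing after the choice of the first is known. We consider problems of the form

$$\text{Minimize } f_1(x,y),\quad\text{where } y \text{ solves}\quad \text{Minimize } f_2(x,y)\ \text{ subject to: } (x,y)\in S. \tag{1}$$

Here $x\in\mathbb R^{n_1}$ and $y\in\mathbb R^{n_2}$ are the first and second level variables, and $S$ is a polytope, that is, a non-empty bounded polyhedron. Write $S_1$ for its projection onto $\mathbb R^{n_1}$. For $x\in S_1$ the second level problem is

$$\text{Minimize } f_2(x,y)\quad\text{subject to: } y\in S(x)=\{y:(x,y)\in S\}. \tag{2}$$

Suppose that both objectives are continuous and quasiconcave. If (2) always has a unique optimal solution, then some extreme point of $S$ solves (1) [4]. Without uniqueness this can fail [6]. Calvete and Galé [5] proposed to replace uniqueness by a continuous function $y(x)$, defined on all of $S_1$, whose values are local solutions of (2). Their aim was to recover the extreme point property, and with it enumerative algorithms. The proposal raises two questions: when does such a function exist, and can the resulting problem be solved efficiently?

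We first show that continuity alone gives the extreme point property. This holds for isolated local solutions of any continuous quasiconcave $f_2$. It also holds for arbitrary local or global solutions if $f_2$ is concave quadratic or a product of positive affine functions (Theorem 7).

The main result (Theorem 16) gives the exact complexity of the existence question for concave quadratic $f_2$ with rational data. The rank in the table is that of the Hessian with respect to $y$.

| | rank at most 1 | rank at most 2, or unrestricted |
|---|---|---|
| $n_1=1$ | PSPACE-complete | PSPACE-complete |
| $n_1\le2$, or unrestricted | PSPACE-complete | **NEXP-complete** |

The question is also NEXP-complete for products of three positive affine functions. Moreover, with $n_1=2$ and either a rank two or a three-factor objective, the bilevel problem is EXP-hard even when the continuous function is known to exist and to be unique (Theorem 17). So it has no polynomial algorithm, and this conclusion needs no conjecture such as P ≠ NP.

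Section 2 gives two examples and discusses earlier work. Section 3 contains the definitions and the known results that we use. Section 4 studies the geometry of continuous responses and derives the upper bounds. Section 5 proves the lower bounds and the main theorems, and Section 6 concludes.

## 2 What does it take to choose the second level solution continuously?

Consider

$$S=[-2,2]\times[-1,1],\qquad f_1=-(x+3y)^2,\qquad f_2=-(y-x)^2 .$$

The local solutions of (2) are $y=1$ for $x<1$ and $y=-1$ for $x>-1$. At each of them exactly one constraint involving $y$ is active, and its multiplier is positive. So the linear independence and strong second order conditions assumed in [5] hold at every local solution. However, neither branch extends over $S_1$, and there is no continuous choice of $y(x)$.

The only extreme points on the branches are $(-2,1)$ and $(2,-1)$, and $f_1$ decreases as we leave either of them along its branch. Thus Lemma 6 and Theorem 9 of [5] need more than their regularity hypothesis. The reason is that a limit of local solutions need not be a local solution.

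Regularity is not necessary either. Take $S=\{(x,y):|y|\le\min(x,2-x)\}$ and $f_2=-y^2$. Linear independence fails at $x=0$ and $x=2$, yet $y=\pm\min(x,2-x)$ are two continuous choices. The sign is chosen when the feasible interval opens and must be kept until it closes. In other words, continuity gives the second level a memory. Our lower bounds exploit this.

Earlier work provides sufficient conditions. Falk and Liu [8] construct $y(x)$ near a regular solution. Jiang, He, Hong and Zhang [13] extend branches globally under uniform regularity hypotheses, and show that branches can end otherwise. Continuous selections for convex quadratic problems are studied in [20].

As to complexity, linear bilevel programming is NP-complete [3, 12], even for $n_1=1$ [21], and polynomial bilevel programming is $\Sigma_2^p$-hard [2]. The optimistic and pessimistic versions of (1) with polynomial objectives belong to PSPACE, by Theorem 4 below. Following certain homotopy paths is PSPACE-complete [10]. For a single quadratic program, a change in complexity between one and two negative eigenvalues is proved in [14]. We know of no earlier NEXP-hardness or EXP-hardness result for bilevel problems with continuous variables over a polytope.

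## 3 Continuous responses and auxiliary results

We consider three *kinds* of solution to (2): global, local, and isolated local. A local solution is isolated if some neighborhood of it contains no other local solution.

**Definition 1.** *Fix a kind. A continuous response is a continuous function $y:S_1\to\mathbb R^{n_2}$ such that $y(x)$ is a solution of that kind to (2) for every $x\in S_1$. The continuous induced region $\mathrm{IR}_c$ is the union of the graphs of all continuous responses.*

The corresponding bilevel problem is

$$\text{Minimize } f_1(x,y)\quad\text{subject to: }(x,y)\in \mathrm{IR}_c. \tag{3}$$

If there is exactly one continuous response, (3) is the minimization of $f_1(x,y(x))$ over $S_1$.

**Definition 2.** *The second level is of type A if $f_2$ is continuous and quasiconcave in $y$ and the kind is isolated local. It is of type B if, for any of the three kinds,*

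$$f_2(x,y)=\varphi(x,\ell(x,y)),$$

*where $\ell$ is an affine map and $\varphi(x,\cdot)$ is continuous and strictly quasiconcave on $\ell(x,S(x))$.*

Strict quasiconcavity means that the value at an interior point of a segment exceeds the smaller of the values at its ends. In type A we put $\ell(x,y)=y$ and $\varphi=f_2$.

A product of positive affine functions is of type B, with $\ell$ the vector of factors. So is a concave quadratic function of $(x,y)$. Indeed, completing squares gives

$$f_2=f_0(x)+t-\sum_{k=1}^r d_ku_k^2, \tag{4}$$

where $d_k>0$, the functions $t,u_1,\dots,u_r$ are affine in $(x,y)$, and $r$ is the rank. We take $\ell=(u,t)$.

In complexity statements, $S$ is given by linear inequalities and all numbers are rational and written in binary. The function $\varphi$ is a quotient of explicitly given polynomials, with exponents in unary and a positive denominator.

**Theorem 3** (Hoffman [11]; see [19, Chapter 10]). *Let $\Pi\subset\mathbb R^k\times\mathbb R^l$ be a polytope with fibers $\Pi(v)$. There is a constant $C$ such that, if $\Pi(v')\neq\emptyset$, every point of $\Pi(v)$ is within distance $C\|v-v'\|$ of $\Pi(v')$. For rational data, such a $C$ can be computed in polynomial time.*

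It follows that an affine map of a polytope onto its image is open. It also follows that the point of $\Pi(v)$ nearest to a given point, in the Euclidean norm, depends continuously on $v$ and on that point.

**Theorem 4** (Renegar [18]). *First order sentences over the real numbers, with rational coefficients and a fixed number of quantifier blocks, can be decided in polynomial space.*

EXP and NEXP are the classes of problems solvable in deterministic and nondeterministic time $2^{n^{O(1)}}$. We use the following standard facts [17]. Nondeterministic polynomial space equals PSPACE. Deciding quantified Boolean formulas is PSPACE-complete. Some language in EXP cannot be decided in time $O(2^n)$.

## 4 Properties of the continuous induced region

Throughout this section the second level is of type A or B. Put $\lambda(x,y)=(x,\ell(x,y))$ and $P=\lambda(S)$, and let $\pi:P\to S_1$ be the projection. For $z\in P$, let $F(z)$ be the face of $P$ with $z\in\operatorname{ri}F(z)$, where ri denotes the relative interior.

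Call $z$ *admissible* if $z=\lambda(x,y)$ for a solution $y$ of the chosen kind at $x$. A *section* is a continuous map $\sigma:S_1\to P$ with admissible values such that $\pi(\sigma(x))=x$.

**Lemma 5.** *Every admissible point is an extreme point of its fiber $\pi^{-1}(x)$. Moreover, $\mathrm{IR}_c$ is the preimage in $S$ of the union of the images of all sections.*

*Proof.* In type A, an isolated local solution is strict, because nearby points with the same value would also be local solutions. By quasiconcavity it is not interior to a segment, as observed in [5, Lemma 4]. The second assertion is then just Definition 1.

In type B, $\lambda$ maps $S(x)$ continuously and openly onto $\pi^{-1}(x)$. So $y$ is a local (global) solution if and only if its image is a local (global) minimizer of $\varphi$ on that fiber. By strict quasiconcavity these minimizers are extreme points, and so they are finite in number. Hence a local solution is isolated exactly when it is the only preimage of its image. For each kind, therefore, all preimages of an admissible point are solutions of that kind.

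A continuous response gives the section $x\mapsto\lambda(x,y(x))$. Conversely, let $\sigma$ be a section and let $w\in S$ be mapped into its image. The point of $S\cap\lambda^{-1}(\sigma(x))$ nearest to $w$ defines a continuous response whose graph contains $w$. □

The next lemma is the face argument of [4, 5], using continuity only. Liftings of this sort also occur in the theory of fiber polytopes [1].

**Lemma 6.** *If $z$ is admissible, then $\pi$ is injective on $F(z)$. The image of a section is a union of faces of $P$.*

*Proof.* If two points of $F(z)$ had the same projection, then $z$ could be moved both ways along their difference within its fiber. This contradicts Lemma 5.

Let $\sigma$ be a section, let $z$ be in its image, and put $F=F(z)$. The set
$$E=\{w\in\operatorname{ri}F:\sigma(\pi(w))=w\}$$
is non-empty and closed in $\operatorname{ri}F$.

Take $w\in E$ and $w'\in\operatorname{ri}F$ close to $w$. Then $w''=\sigma(\pi(w'))$ is close to $w$. The faces that do not contain $w$ are at a positive distance from it. So $F(w'')$ contains $w$, and hence contains $F$. Since $\pi$ is injective on $F(w'')$, we get $w''=w'$.

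Thus $E$ is also open in $\operatorname{ri}F$, and $E=\operatorname{ri}F$. The image of $\sigma$ is closed, so it contains $F$. □

**Theorem 7.** *For a second level of type A or B, $\mathrm{IR}_c$ is a union of faces of $S$. If it is non-empty and $f_1$ is quasiconcave, then some extreme point of $S$ solves (3).*

*Proof.* The preimage in $S$ of a face of $P$ is a face of $S$, so Lemmas 5 and 6 give the first assertion. On each of these finitely many faces, $f_1$ attains its minimum at an extreme point. □

We now describe sections by finite data. For each face $F$ of $P$, the polytope $\pi(F)$ is the convex hull of projections of extreme points of $S$. By [19, Theorem 10.2] there is a number $\nu$, polynomial in the input size, such that all these polytopes can be defined by integer inequalities with coefficients bounded by $2^\nu$.

Let $\mathcal H$ be the family of all hyperplanes with such coefficients. A *cell* is a class of points of $S_1$ having the same sign, positive, zero or negative, with respect to every member of $\mathcal H$. Each set $\pi(\operatorname{ri}F)=\operatorname{ri}\pi(F)$ is a union of cells, and so is the closure of a cell.

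Every cell contains a rational point of polynomial size, namely the barycenter of a maximal affinely independent set of vertices of its closure. Fix a polynomial bound on this size, and let $X$ be the set of all rational points of $S_1$ within the bound.

For $x,x'\in X$, write $x'\preceq x$ if $x'$ lies in the closure of the cell of $x$. Let $D(x)$ be the set of points $z\in\pi^{-1}(x)$ such that every point of $F(z)$ is admissible. These are images of extreme points of $S(x)$, so they have polynomial size. If $z\in D(x)$, then the cell of $x$ lies in $\pi(\operatorname{ri}F(z))$. So for $x'\preceq x$ there is a unique point $z|x'$ of $F(z)$ above $x'$, and it belongs to $D(x')$.

**Lemma 8.** *Sections correspond, by restriction to $X$, to the families $z_x\in D(x)$, $x\in X$, that satisfy*

$$z_{x'}=z_x|x'\qquad\text{whenever } x'\preceq x. \tag{5}$$

*Proof.* A section gives such a family by Lemma 6. Conversely, given a family, define $\sigma_x$ on the closure of the cell of $x$ as the inverse of $\pi$ on $F(z_x)$. If $x'\preceq x$, then $F(z_{x'})\subset F(z_x)$, so $\sigma_{x'}$ is a restriction of $\sigma_x$. Two closed cells meet in a union of cells. Hence the affine maps $\sigma_x$ agree on overlaps and define a section. □

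**Lemma 9.** *Deciding whether a continuous response exists is in NEXP. It is in PSPACE if $n_1=1$, or if $f_2$ is concave quadratic of rank at most one.*

*Proof.* The relation $x'\preceq x$ can be tested in polynomial space by running through $\mathcal H$. A point $w\in P$ lies in $F(z)$ if and only if $z+\varepsilon(z-w)\in P$ for some $\varepsilon>0$. Admissibility is expressed with a fixed number of quantifier blocks. By Theorem 4, the statements $z\in D(x)$ and $z'=z|x'$ can therefore be tested in polynomial space. Since $X$ has exponential size, guessing a family and checking (5) is a NEXP algorithm.

Let $n_1=1$. By Lemma 6, a section exists if and only if there is a sequence of extreme points of $P$, with $x$ increasing from $\min S_1$ to $\max S_1$, such that the polygonal path through them is admissible. The sequence can be guessed one point at a time in polynomial space.

Now let the rank be at most one, with $u=0$ if it is zero. By (4), distinct admissible points in one fiber have distinct values of $u$, since otherwise the one with larger $t$ would not be a local minimizer. Order $D(x)$ by $u$.

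For distinct $z,\tilde z\in D(x)$, the faces $F(z)$ and $F(\tilde z)$ have disjoint relative interiors. So the difference of their $u$-coordinates never vanishes over the cell of $x$, and it keeps its sign there. It follows that each map $z\mapsto z|x'$ is nondecreasing.

Reject if some $D(x)$ is empty. Otherwise introduce Boolean variables $[z_x\ge z]$ for $x\in X$ and $z\in D(x)$. They describe a family if the variable of the least element of each $D(x)$ is true and each variable implies those of the smaller elements. Condition (5) says that $[z_{x'}\ge z']$ is equivalent to $[z_x\ge z]$, where $z$ is the least element with $z|x'\ge z'$, and is false if there is no such element.

All these clauses have at most two literals and can be recognized in polynomial space. They are unsatisfiable exactly when their implication graph has a closed walk through a variable and its negation. Such a walk can be guessed in polynomial space. □

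## 5 Complexity of continuous responses

A *max-circuit* with input $x$ computes numbers
$$\xi_i=\max\{0,\alpha_i(x,\xi_1,\dots,\xi_{i-1})\},\qquad i=1,\dots,\mu,$$
and outputs $g(x)=\alpha(x,\xi)$, where the $\alpha_i$ and $\alpha$ are rational affine maps. Write $\xi^*(x)$ for the computed vector. Such circuits can form maxima, minima, absolute values and compositions of continuous piecewise linear functions of one variable.

The first lemma allows the second level constraints to depend on $x$ through a max-circuit. Evaluating a circuit by a linear program with rapidly decreasing weights is a known device; see Mehta [16] and, for bilevel problems, Sugishita and Carvalho [21].

**Lemma 10.** *Let $g$ be given by a max-circuit on a rational box $\Omega$. Let $\Pi$ be a rational polytope with $\Pi(g(x))\ne\emptyset$ for all $x\in\Omega$. Let $f^1(y),\dots,f^\kappa(y)$ be rational polynomials of degree at most two, positive on $\Pi$ if $\kappa>1$.*

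*One can construct in polynomial time a polytope $S$ of points $(x,\xi,y)$ with $S_1=\Omega$, and a linear function $\omega(\xi)\ge0$, with the following property. For $f_2=\prod_i(f^i(y)+\omega(\xi))$, the second level solutions of each kind are exactly the pairs $(\xi^*(x),y)$ in which $y$ is a solution of that kind to*

$$\text{Minimize }\prod_i\big(f^i(y)+\omega(\xi^*(x))\big)\quad\text{subject to: } y\in\Pi(g(x)). \tag{6}$$

*Proof.* Let $R$ be a bound on the $\xi_i^*$ over $\Omega$; one of polynomial size is obtained gate by gate. Define $S$ by
$$x\in\Omega,\qquad 0\le\xi_i\le R,\qquad \xi_i\ge\alpha_i(x,\xi),\qquad(\alpha(x,\xi),y)\in\Pi .$$

Let $\Lambda$ bound the absolute values of the coefficients of the circuit. Put $W_i=(1+2\Lambda)^{\mu-i}$, so that $W_i-2\Lambda\sum_{j>i}W_j=1$.

For a feasible point put $d=\xi-\xi^*(x)$. Then $d_i\ge-\Lambda\sum_{j<i}|d_j|$, and hence $d_i\ge|d_i|-2\Lambda\sum_{j<i}|d_j|$. Summing with the weights gives $\sum_iW_id_i\ge\|d\|_1$.

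Let $y^*$ be the point of $\Pi(g(x))$ nearest to $y$. By Theorem 3, $\|y^*-y\|\le C'\|d\|_1$ for a constant $C'$ computable in polynomial time. Let $L$ be a Lipschitz constant for the $f^i$ on $\Pi$, and set
$$\omega(\xi)=(LC'+1)\sum_iW_i\xi_i .$$
Moving a fraction $\theta\in(0,1]$ of the way from $(\xi,y)$ to $(\xi^*,y^*)$ lowers each factor of $f_2$ by at least $\theta\|d\|_1$. So every local solution has $d=0$, and its $y$ is a local solution of (6). The same holds for global solutions.

Conversely, replacing $(\xi,y)$ by $(\xi^*,y^*)$ never increases $f_2$. This replacement is continuous and fixes the points with $d=0$. Hence local and global solutions of (6) give solutions of the same kind. Since the two sets of local solutions correspond, so do their isolated points. □

We begin with one first level variable. The feasible set below is a Klee–Minty cube with variable sides. Such cubes with all their vertices in one planar shadow appear in [9].

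**Lemma 11.** *For each kind, deciding whether a continuous response exists is PSPACE-hard when $n_1=1$ and $f_2$ is concave quadratic of rank one.*

*Proof.* Consider a formula $\forall b_1\exists a_1\cdots\forall b_m\exists a_m\,\Phi$, where $\Phi$ is in conjunctive normal form and no clause contains a variable twice.

*The parameters.* Let $A,B,T$ be the piecewise linear interpolants on $[0,1]$ of the following values.

| $7t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $A(t)$ | 0 | 1 | 1 | 0 | 0 | 1 | 1 | 0 |
| $B(t)$ | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 |
| $T(t)$ | 0 | 0 | 1 | 1 | 1 | 1 | 0 | 0 |

Put $t_0=x\in[0,1]$. For $j=1,\dots,m+1$ put
$$H_j=8^{m+1-j},\qquad h_j=H_jA(t_{j-1}),\qquad b_j=B(t_{j-1}),\qquad t_j=T(t_{j-1}),$$
and let $\eta=2t_{m+1}-1$. A max-circuit of polynomial size computes these functions.

If $h_{j+1}>0$, then $0<t_j<1$, and so $h_j=H_j$. By induction, the components of $\{h_j>0\}$ are intervals $J_\beta$, $\beta\in\{0,1\}^j$, on which $(b_1,\dots,b_j)=\beta$. Each $J_\beta$ contains a closed interval $I_\beta$ on which $h_j=H_j$ and which $t_j$ maps affinely onto $[0,1]$. For $j\le m$, the interval $I_\beta$ contains $J_{\beta0}$ and $J_{\beta1}$.

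*The second level.* The variables are $y_0,\dots,y_m$ and $e$. The constraints are
$$p_j:=h_j+y_j-y_{j-1}\ge0,\qquad q_j:=h_j+y_j+y_{j-1}\ge0\qquad(j=1,\dots,m),$$
$$|y_m|\le h_{m+1},\qquad0\le e\le1,\qquad e\ge|y_m-\eta|-1-\sigma_\gamma\quad\text{for each clause }\gamma .$$
Here $\sigma_\gamma$ is the sum of the values of the literals of $\gamma$. The literals $b_j,\neg b_j,a_j,\neg a_j$ have the values $b_j,\,1-b_j,\,q_j,\,p_j$ respectively. The origin is always feasible. The objective is
$$f=2\sum_{j=1}^mH_jy_j-y_0^2+3e .$$
By Lemma 10 it suffices to study the continuous responses of this problem.

We have $|y_j|\le\sum_{i>j}h_i\le H_j/7$ for $1\le j\le m$, and $y_j=0$ unless $h_{j+1}>0$. Hence $H_jy_j=h_jy_j$. Also, $p_j+q_j=2(h_j+y_j)$ is positive exactly when $h_j>0$, and it is at least 8 when $h_{j+1}>0$. Summing the identities $p_jq_j=(h_j+y_j)^2-y_{j-1}^2$ gives

$$f=\sum_{j=1}^mp_jq_j-y_m^2+3e-\sum_{j=1}^mh_j^2. \tag{7}$$

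*Local solutions.* At a local solution $e$ takes its least feasible value, so we regard it as a function of $y$. Since $|y_m-\eta|-1\le h_{m+1}\le1$, this function vanishes when $h_{m+1}=0$, and clauses with $\sigma_\gamma\ge1$ do not affect it.

We claim that $p_jq_j=0$ for all $j$ at a local solution. Otherwise take the least $j$ with $p_j,q_j>0$. Vary $y_{j-1}$, keep $y_j,\dots,y_m$ fixed, and adjust the earlier coordinates so that the slacks with index $i<j$ that are zero remain zero. The other slack of each such index stays at least 8. So $e$ changes only through $p_j$ and $q_j$, whose sum is constant. There are two cases.

- If $h_{m+1}=0$ or $p_j,q_j>1$, then $e$ is locally constant. The strict concavity of $p_jq_j$ along the move gives a descent.
- Otherwise $p_j+q_j\ge8$ and the smaller slack is at most 1. Decreasing it lowers $p_jq_j$ at rate at least 6 and raises $3e$ at rate at most 3.

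This proves the claim.

Thus, when $h_j>0$, a local solution assigns a truth value to $a_j$: true if $q_j>0$, and false if $p_j>0$. Along a continuous response this value is constant on each $J_\beta$, $\beta\in\{0,1\}^j$. So the response defines a strategy for the existential player.

For fixed truth values, the points with all $p_jq_j=0$ are parameterized by $y_m$, and $f$ is piecewise strictly concave in $y_m$. Hence there are finitely many local solutions, and all of them are isolated.

*A response gives a winning strategy.* Suppose the strategy loses against $\beta\in\{0,1\}^m$. On $I_{\beta0}$ we have $h_{m+1}=1$, some clause has $\sigma_\gamma=0$, and $\eta$ runs through $[-1,1]$. By (7), $y_m$ must be a local minimizer on $[-1,1]$ of
$$-w^2+3\max\{0,|w-\eta|-1\}.$$
The point $w=0$ is never one. All local minimizers are negative when $\eta=-1$ and positive when $\eta=1$. This contradicts continuity.

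*A winning strategy gives a response.* Set $e=0$, $y_m=h_{m+1}$ and $y_{j-1}=\pm(h_j+y_j)$, with the plus sign on $J_\beta$ if the strategy makes $a_j$ true. This is continuous, because $h_j+y_j=0$ wherever $h_j=0$. It is feasible, because every $\sigma_\gamma\ge1$ when $h_{m+1}>0$. By (7) it is globally optimal, so it is a response of all three kinds. □

With two first level variables we use the following small problem. Its parameters are $h,k\in[0,1]$ and $s\in[-1,1]^3$, and $\psi$ is strictly concave and continuous on $[-2,2]$:

$$\begin{aligned}\text{Minimize}\quad&\psi(u_1)+\psi(u_2)+\psi(u_3)\\ \text{subject to:}\quad&u=p-q+s,\quad p,q\in\mathbb R^3_{\ge0},\quad \textstyle\sum_ip_i=h,\quad\sum_iq_i=k.\end{aligned} \tag{8}$$

Over these constraints, problem (6) is equivalent to (8) for each of two objectives.

- **Quadratic:** $\kappa=1$ and $f^1=-\sum_{i<j}(u_i-u_j)^2$, which has rank two. It equals $-3\|u\|^2+(\sum_i u_i)^2$, and $\sum_i u_i$ is fixed by the parameters. So $\psi(t)=-3t^2$.
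- **Multiplicative:** $\kappa=3$ and $f^i=u_i+3$. Here $\psi(t)=\log(t+3+\omega(\xi^*(x)))$.

Write $e_i$ for the unit vectors and $\mathbf 1_L=\sum_{i\in L}e_i$.

**Lemma 12.** *Problem (8) has the following properties.*

*(a) Every local solution has the form $p=he_i$, $q=ke_j$, and is therefore isolated.*

*(b) If $h,k>0$ and $s=0$, the local solutions are the six pairs with $i\ne j$, and all of them are global.*

*(c) Let $h>0$, $k=0$ and $s=\theta\mathbf 1_L$, with $\theta\ge0$ and $L\neq\emptyset$. Then $p=he_i$ is a global solution for every $i\in L$. If $\theta=h$, there are no other local solutions. The symmetric statement holds for $q$ when $h=0$, $k>0$ and $s=-\theta\mathbf 1_L$.*

*Proof.* The objective is strictly concave in $p$ for fixed $q$, and in $q$ for fixed $p$. This gives (a).

For (b), suppose that a local solution has $i=j$. Adding $\varepsilon(e_l-e_i)$, $l\ne i$, to both $p$ and $q$ leaves $u$ unchanged. For small $\varepsilon>0$ this gives another local solution, contrary to (a). The remaining six pairs have equal values by symmetry, and one of them must be globally optimal.

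For (c), the value at $p=he_i$ is $\psi(s_i+h)-\psi(s_i)$ plus a constant. By concavity it is smallest for $i\in L$. Now let $\theta=h$, $i\notin L$ and $l\in L$. Then $u_i=u_l=h$, and moving mass from $p_i$ to $p_l$ strictly lowers the objective. The symmetric statement follows on replacing $\psi(t)$ by $\psi(-t)$. □

Part (b) is the constraint that an edge imposes in a coloring with three colors. Let $G$ be a finite bipartite graph with white and black vertices, in which each vertex $v$ has a non-empty list $L_v\subset\{1,2,3\}$. A *coloring* gives each vertex a color from its list so that adjacent vertices get different colors.

Distances in the plane are measured in the maximum norm. A *picture* of $G$ in a square $\Omega$ consists of compact connected sets $K_v\subset\Omega$ and points $m_v\in K_v$ such that, for $v\ne w$:

- $K_v$ meets $K_w$ if $v$ and $w$ are adjacent, and $\operatorname{dist}(K_v,K_w)\ge2$ otherwise;
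- $\operatorname{dist}(m_v,K_w)\ge2$.

Put $\tau_Z(x)=\max\{0,1-\operatorname{dist}(x,Z)\}$, with $\tau_\emptyset=0$, and define

$$h=\sum_{v\text{ white}}\tau_{K_v},\qquad k=\sum_{v\text{ black}}\tau_{K_v},\qquad s=\sum_{v\text{ white}}\tau_{\{m_v\}}\mathbf 1_{L_v}-\sum_{v\text{ black}}\tau_{\{m_v\}}\mathbf 1_{L_v}. \tag{9}$$

At any point, at most one term is nonzero in each of these three expressions.

**Lemma 13.** *With the parameters (9), problem (8) has at most six local solutions for each $x\in\Omega$. Its continuous responses are the same for all three kinds. They correspond bijectively to the colorings $c$ of $G$, through*

$$p=\sum_{v\text{ white}}\tau_{K_v}e_{c(v)},\qquad q=\sum_{v\text{ black}}\tau_{K_v}e_{c(v)}. \tag{10}$$

*Proof.* Each set $U_v=\{x\in\Omega:\tau_{K_v}(x)>0\}$ is connected, and two of them meet only if their vertices are adjacent. A point with $\tau_{\{m_v\}}(x)>0$ lies in $U_v$ and in no other $U_w$. In particular, $s=0$ wherever $h,k>0$. Lemma 12 now gives the bound of six. It also shows that, for any coloring, (10) is an isolated global solution at every $x$.

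Conversely, take a continuous response of local solutions. By Lemma 12(a) and connectedness, the index of the nonzero coordinate of $p$ is constant on each white $U_v$. The same holds for $q$ on each black $U_v$. Call this index $c(v)$, so that (10) holds. Lemma 12(c) at $m_v$ gives $c(v)\in L_v$. For adjacent $v$ and $w$, Lemma 12(b) at a point of $K_v\cap K_w$ gives $c(v)\ne c(w)$. □

List coloring of planar bipartite graphs with three colors is NP-complete [15], as is planar exact satisfiability [7]. We need a version of these reductions that has terminals and preserves uniqueness, so we give a proof.

**Lemma 14.** *Let $\emptyset\ne\mathcal R\subset\{0,1\}^d$, and mark $d$ points on the boundary of a square. There is a bipartite graph with lists, drawn in the square without crossings, with the following properties. It meets the boundary only at the marked points, which are white vertices with list $\{1,2\}$. Reading color 1 as 1 and color 2 as 0, an assignment to these terminals extends to a coloring if and only if it belongs to $\mathcal R$. The extension is then unique.*

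*Proof.* We first express $\mathcal R$ by equations stating that a sum of 0–1 variables equals one. With terminal variables $t_i$, take
$$\sum_{\rho\in\mathcal R}z_\rho=1,\qquad t_i+\sum_{\rho\in\mathcal R:\,\rho_i=0}z_\rho=1\quad(i=1,\dots,d).$$
Draw the incidence graph of variables and equations in the square, with the $t_i$ at the marked points and finitely many simple crossings.

Where an edge coming from a variable $a$ crosses one coming from a variable $b$, insert new variables and the equations
$$z_{00}+z_{01}+z_{10}+z_{11}=1,\qquad a'+\bar a=1,\qquad b'+\bar b=1,$$
$$a+z_{00}+z_{01}=1,\quad b+z_{00}+z_{10}=1,\quad\bar a+z_{10}+z_{11}=1,\quad\bar b+z_{01}+z_{11}=1 .$$
The two edges then continue from $a'$ and $b'$. Given $a$ and $b$, these equations have exactly one solution, and it has $a'=a$ and $b'=b$. The last four equations and the four new $z$-variables form a cycle. The first equation is drawn inside it, and $a,b,\bar a,\bar b$ are attached outside in this cyclic order. So the crossing disappears.

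Next, if an equation has more than three terms, replace two cyclically consecutive terms $a,b$ by a new variable $c$, and add $a+b+\bar c=1$ and $c+\bar c=1$. Repeating this gives a plane system with at most three terms per equation. Each member of $\mathcal R$ extends to exactly one solution, and no other terminal assignment extends.

We now pass to colorings, reading colors modulo 3. Replace each variable by a small cycle $v_1,v_2,\dots$ whose length is a sufficiently large multiple of six. The vertex $v_l$ has list $\{l,l+1\}$ and is white for even $l$. If $v_l$ has color $l+1$, then $v_{l+1}$ must have color $l+2$. So the cycle has exactly two colorings: $v_l\mapsto l$, which represents 0, and $v_l\mapsto l+1$, which represents 1.

Replace an equation with $j\le3$ terms by a black vertex $z$ with list $\{1,\dots,j\}$. For its $i$th term, choose an unused pair $v_{l-1},v_l$ on the cycle of that variable, with $l$ even and $l\equiv i \pmod 3$. Join $z$ to $v_l$. Also join $z$ to $v_{l-1}$ through a new white vertex with list $\{i-1,i\}$. Both connections follow the old edge, and the pairs are chosen in the cyclic order of the old edges, so no crossing arises.

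If the variable is 0, both new neighbors of $z$ have color $i$, which forbids only that color at $z$. If it is 1, they have colors $i+1$ and $i-1$, which forces color $i$ at $z$. Hence $z$ can be colored exactly when the equation holds, and then uniquely.

Finally, move the cycle of each $t_i$ slightly inside the square. Join a white terminal with list $\{1,2\}$ to a black vertex of that cycle with the same list. The terminal has color 1 exactly when $t_i=1$. □

**Lemma 15.** *Fix a nondeterministic Turing machine whose computations all halt within exponential time, and fix one of the two objectives above. From an input word one can construct in polynomial time a second level problem with $n_1=2$ such that:*

*(a) for each $x$ there are at most six local solutions, and for rational $x$ a global solution can be computed in polynomial time;*

*(b) the continuous responses are the same for all three kinds and correspond bijectively to the accepting computations.*

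*Alternatively, the responses can be made to correspond to all computations. In that case one can also compute a point $x^*$ at which $p_1=1$ if the computation accepts and $p_1=0$ otherwise.*

*Proof.* We use the usual encoding of computations by tilings; see [17]. Assume that the machine has one tape, infinite to the right, moves its head at every step, and halts on the first cell. On inputs of length $n$ it takes fewer than $N$ steps, where $n<N=2^{n^{O(1)}}$.

*The array.* Consider an $N\times N$ array of squares, with columns for tape cells and rows for steps. A horizontal side carries a tape symbol, possibly together with a state. A vertical side is blank, or carries a state and a direction. Three types of square are allowed.

1. The top label equals the bottom label, which has no state or a halting state. Both vertical sides are blank.
2. The bottom label has a non-halting state, and a transition is applied. The top carries the written symbol. The side through which the head leaves carries the new state and that direction, and the other side is blank.
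3. The bottom label has no state. One vertical side carries a state directed into the square, and the other is blank. The top carries the bottom symbol together with that state.

Require the outer vertical sides to be blank and the bottom of the array to show the initial configuration. By induction on the rows, the labelings correspond bijectively to the computations. For the first version of the lemma, require also that the top of the upper left square carries the accepting state.

Encode labels by bit strings of fixed length, with one bit indicating the accepting state. Each square then imposes a non-empty relation on the bits of its four sides. These relations come from a finite family that depends only on the machine. The array splits into $O(n+1)$ rectangles, on each of which the relation is constant.

*The picture.* For each relation fix a polygonal drawing from Lemma 14, with rational coordinates and with terminals in matching positions inside the sides. Place the drawings in the array and identify coinciding terminals. This gives a plane bipartite graph $G$ whose colorings correspond bijectively to the labelings.

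Let $m_v$ be the position of $v$, and let $K_v$ consist of $m_v$ and the closed halves of the edges at $v$. Only finitely many drawings occur. So, after scaling the squares to a fixed integer side $\Delta$, the points $m_v$ are integral and all distances required to be at least 2 are at least 4. Within each square of the array, enlarge $K_v$ to the union of the closed unit grid squares that meet it. This is a picture of $G$ in $\Omega=[0,N\Delta]^2$.

*The circuit.* Each of $h$ and $k$ in (9) has the form $\tau_Z$, and each $s_i$ is a difference of two such functions. In every case $Z$ is a union of $O(n+1)$ sets
$$(I+\Delta E)\times(I'+\Delta E'),$$
where $I,I'$ are points or unit intervals and $E,E'$ are ranges of consecutive integers. The distance to a union is a minimum, and the distance to a product is a maximum. Replacing points by intervals centered at them subtracts a constant from the distance, truncated at zero. So it remains to compute
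$$\operatorname{dist}(t,\{0,\dots,j\})=\max\{\operatorname{dist}(t,\mathbb Z),\,-t,\,t-j\}.$$

For $|t|\le2^l$, apply $t\mapsto|t|$ and then $t\mapsto|t-2^i|$ for $i=l-1,\dots,0$. These maps preserve the distance to $\mathbb Z$ and end in $[0,1]$, where that distance is $\min\{t,1-t\}$. Hence a max-circuit of polynomial size computes (9).

Lemmas 10 and 13 now give (b) and the bound in (a). A global solution is found by evaluating the circuit and comparing the at most nine candidates of Lemma 12(a). For the second version, let $x^*=m_v$, where $v$ is the terminal carrying the acceptance bit at the top of the upper left square, and use (10). □

We can now state the main results.

**Theorem 16.** *Fix any of the three kinds of solution, and consider the problem of deciding whether a continuous response exists.*

*(a) Let $a,r\in\{1,2,\dots,\infty\}$. For concave quadratic $f_2$ with $n_1\le a$ and rank at most $r$, the problem is PSPACE-complete if $\min\{a,r\}=1$, and NEXP-complete otherwise.*

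*(b) For products of three affine functions that are positive on $S$, it is NEXP-complete, even when $n_1=2$.*

*Proof.* These objectives are of type B, so Lemma 9 gives the upper bounds. Lemma 11 gives PSPACE-hardness. Lemma 15, applied to a machine for an arbitrary language in NEXP, gives NEXP-hardness. □

**Theorem 17.** *Consider the instances of (3) with the following properties:*

- *$n_1=2$, $f_1$ is affine, and $f_2$ is concave quadratic of rank two;*
- *problem (2) has at most six local solutions for each $x$;*
- *there is exactly one continuous response $y(x)$, the same for all three kinds;*
- *$f_1(x,y(x))$ has exactly one local minimizer on $S_1$, and its value is 0 or 1.*

*The solution of such an instance is an extreme point of $S$, and deciding whether its value is 0 or 1 is EXP-hard. Consequently, there is an $\varepsilon>0$ such that no deterministic algorithm solves all these instances in time $O(2^{n^\varepsilon})$, where $n$ is the input size. The same holds with $f_2$ a product of three positive affine functions.*

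*Proof.* The solution is unique, so it is an extreme point by Theorem 7.

Apply the second version of Lemma 15 to a deterministic machine for a language in EXP. There is exactly one computation, and so exactly one continuous response. Add to the circuit gates that compute $\|x-x^*\|_\infty$. Then there is an affine $f_1$ whose value along the response is
$$2\|x-x^*\|_\infty+p_1(x).$$
By (10), $p_1=\tau_Z$, where $Z$ is the union of the white sets $K_v$ of color 1. So $p_1$ is 1-Lipschitz, and $f_1$ decreases strictly along every segment directed to $x^*$. Thus $x^*$ is the only local minimizer. Its value is 1 if the machine accepts and 0 otherwise.

For the time bound, take a language in EXP that cannot be decided in time $O(2^n)$. The reduction increases the input size only polynomially, which gives the required $\varepsilon$. □

**Remark 18.** In the quadratic case, the NEXP lower bound persists if the second level is only required to be nearly optimal. In the instances of Lemma 15, a continuous feasible choice whose value is always within 1 of the optimum already yields a coloring.

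To see this, apply the continuous replacement from the proof of Lemma 10. We obtain a continuous feasible choice for (8) with $\|u\|^2$ within $1/3$ of its maximum. On a white $K_v$ we have $h=1$ and
$$\sum_ip_i\|e_i-q+s\|^2=\|u\|^2+1-\|p\|^2 .$$
So $\|p\|^2\ge2/3$, and some $p_i\ge2/3$. By connectedness this index is a constant $c(v)$ on $K_v$. Black vertices are treated in the same way.

At a point of $K_v\cap K_w$ the maximum is 2, so $p\cdot q\le1/6$ and $c(v)\ne c(w)$. At a white $m_v$ the maximum is $3+|L_v|$, so $\sum_{i\in L_v}p_i\ge5/6$ and $c(v)\in L_v$. The same holds at a black $m_v$.

## 6 Conclusions

For second levels of type A or B, continuity of the response is enough to give an optimal extreme point, and it reduces the existence question to a finite one. That question is NEXP-complete with two first level variables and either a concave quadratic objective of rank two or a product of three positive affine functions. Even when the response is unique, the optimal extreme point cannot be found in polynomial time. The difficulty lies in making the second level choices fit together, since each individual second level problem in these instances is easy.

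Conditions such as regularity at every local solution are first order sentences of polynomial size with a fixed number of quantifier blocks. By Theorems 4 and 16, no efficiently constructible condition of this form characterizes the existence of a continuous response, unless PSPACE = NEXP.

The lower bounds concern the model with continuous responses, and not the optimistic or pessimistic models. The hard instances have degenerate constraints, large coefficients written in binary, and a number of second level variables that grows with the input. The exact complexity for a fixed number of second level variables is left open.
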